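# Dimension limits for a semiparametric two-component mixture model with one known component

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a mixture in $\mathbb R^d$ of the standard normal distribution and an unknown distribution that is symmetric about an unknown center. For $d=1$, Ma and Yao (2015) estimated the mixing proportion at the root-$n$ rate without estimating the symmetric component, and found the efficiency bound. We determine how fast $d$ may grow before each guarantee is lost. Suppose that the tails are subexponential, and that the projection on the line through the two centers is identifiable and smooth, with nonsingular information. Then the univariate efficiency bound can be approached, with a suitable working model, if and only if $d=o(n)$. Locally uniform root-$n$ estimation is possible if and only if $d=O(n)$. One estimator can be consistent for all such projections if and only if $d\le n^{1+o(1)}$. The last result rests on examples, one for each odd $k\ge5$, whose critical sample size is $d^{k/(k+1)}$. Under variance and moment restrictions, and with the proportion bounded away from zero, we also find the minimax rate. At a fixed separation it is $\min(1,n^{-1/2}+d^{3/2}n^{-2})$.

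**Keywords and phrases:** Efficiency, high dimension, hypercontractivity, minimax lower bound, mixture models, semiparametric estimator.

## 1. Introduction

Mixtures with one known component describe data in which an unknown fraction of the observations departs from a reference distribution. A well studied semiparametric version is

$$g(y)=(1-p)\phi(y)+p\,\eta(y-\lambda),\tag{1.1}$$

where $\phi$ is the standard normal density and $\eta$ is unspecified apart from symmetry about zero. In multiple testing, $p$ is the fraction of false null hypotheses. In robust statistics, it is the contamination level.

Bordes et al. (2006) studied identifiability in (1.1) and proposed moment and symmetrization estimators. Bordes and Vandekerkhove (2010) and Hohmann and Holzmann (2013) developed the asymptotic theory, and Maiboroda and Sugakova (2011) used estimating equations based on odd functions. Ma and Yao (2015), who also allow parameters in the first component, derived such equations from an arbitrary working model for $\eta$. They obtained root-$n$ estimators and the efficient score.

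Their construction involves no smoothing, so one may hope that it is insensitive to dimension. To find its limits, we let $X_1,\dots,X_n\in\mathbb R^d$ be a sample from

$$G=(1-p)N(0,I_d)+p\,\mathcal L(\mu+\xi),\tag{1.2}$$

where $0<p<1$, $\mu\ne0$, $\mathcal L$ denotes the law, and $\xi$ has the same law as $-\xi$. Write $\lambda=\|\mu\|$ and $u=\mu/\lambda$, and let $\eta$ be the law of $u^T\xi$. Then $u^TX$ follows (1.1). We call $\theta=(p,\lambda,\eta)$ the *profile* of the model. The parameter of interest is $p$. The direction $u$ and the law of $\xi$ are unknown.

The closest earlier results concern components of known shape. Gadat et al. (2020) found the rate $n^{-1/2}\lambda^{-2}$ for $p$, up to logarithms, in fixed dimension. Verzelen and Arias-Castro (2017) treated detection of high-dimensional normal mixtures. Doss et al. (2023) treated estimation of the whole mixing distribution, which requires $d=o(n)$. In other problems, scalar functionals can be estimated from fewer than $d$ observations (Kong and Valiant, 2018). We know of no earlier bounds for $p$ in (1.2) with growing $d$.

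For regular profiles with subexponential tails, we show that the three univariate guarantees fail at three different points. The terms are defined in Sections 2 and 3.

| Guarantee | Possible if and only if |
|---|---|
| Variance arbitrarily close to the univariate bound, at a given profile | $d=o(n)$ |
| Root-$n$ consistency, at a given profile or at all profiles | $d=O(n)$ |
| Consistency at all profiles | $d\le n^{1+o(1)}$ |

The lower bounds apply to all estimators. They use hidden direction distributions and their Hermite expansions, as in Diakonikolas et al. (2017). The usual comparison of each hypothesis with pure noise fails here, because the sample mean detects the second component once $n\gg\sqrt d$. We instead reveal the non-null observations, and bound the overlap of two posterior draws of $u$.

Section 2 discusses identifiability. Section 3 constructs an estimator and gives the limits of consistency and root-$n$ consistency. Section 4 finds the minimax rate and compares it with the parametric one, and Section 5 treats efficiency. Section 6 contains some discussion. All proofs are in the Appendix.

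## 2. Identifiability

Throughout, $Z$ is standard normal and $\|\cdot\|_q$ is the $L^q$ norm. Except in Section 4, we assume that for some $L$,

$$\|v^T\xi\|_q\le Lq\|v\|\quad\text{for all }v\in\mathbb R^d,\ q\ge1.\tag{2.1}$$

A profile is *identifiable* if the law of $u^TX$ has no other representation (1.1) with a proportion in $(0,1]$. The following instance of Example 1 of Ma and Yao (2015) shows that this can fail.

**Example 1.** The density $g_*=\frac23\phi+\frac13\phi(\cdot-2)$ has the two profiles $(1/3,2,\phi)$ and $(2/3,1,\{\phi(\cdot-1)+\phi(\cdot+1)\}/2)$.

The basic observation of Ma and Yao (2015) is that, for any odd function $a$,

$$a(y-\tilde\lambda)-(1-\tilde p)Ea(Z-\tilde\lambda)\tag{2.2}$$

has mean zero under (1.1) at $(\tilde p,\tilde\lambda)=(p,\lambda)$. We apply it to odd powers. Let $m=EX=p\mu$ and $A_j=E(m^TX)^j$, so that $A_1=p^2\lambda^2$. For odd $j\ge3$, define

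$$\Psi_j(x)=E(m^TX-xA_1)^j-(1-1/x)E(A_1^{1/2}Z-xA_1)^j.\tag{2.3}$$

This is a polynomial in $x,A_1,\dots,A_j$ with known coefficients. It equals $(p\lambda)^j$ times the mean of (2.2) with $a(y)=y^j$, $\tilde p=1/x$ and $\tilde\lambda=p\lambda x$. Hence $\Psi_j(1/p)=0$. Direct calculation gives

$$\Psi_3(x)=p^4\lambda^6(px-1)(2px-1-3\nu),\qquad \nu=\{\operatorname{var}(u^T\xi)-1\}/\lambda^2.\tag{2.4}$$

The *index* of a profile is the least odd $k\ge3$ for which $1/p$ is the only common root of $\Psi_3,\Psi_5,\dots,\Psi_k$ in $[1,\infty)$. For example, a profile with $\eta=\phi$ and $p>1/2$ has index 3.

A profile is *smooth* if $\eta$ has a positive, continuously differentiable density with finite Fisher information. The scores in (1.1) are then

$$S_p=\{\eta(\cdot-\lambda)-\phi\}/g,\qquad S_\lambda=-p\eta'(\cdot-\lambda)/g.$$

The nuisance tangent space $\Lambda$ consists of the mean zero $s\in L^2(g)$ for which $sg$ is even about $\lambda$ (Ma and Yao, 2015, Appendix A.5). The efficient information is the covariance matrix of the projection of $(S_p,S_\lambda)$ on $\Lambda^\perp$.

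A profile is *regular* if it is identifiable and smooth and its efficient information is nonsingular. Let $\eta_\lambda$ be the convolution of $\phi$ with the uniform density on $[-\lambda,\lambda]$.

**Proposition 1.** *Assume (2.1).*

1. *Every identifiable profile has finite index. If a profile is not identifiable, then $\eta$ has a real analytic density.*
2. *For a smooth profile, the following are equivalent: the efficient information is nonsingular; $\eta\neq\eta_\lambda$; $\Psi_l'(1/p)\ne0$ for some odd $l\ge3$.*

## 3. Semiparametric estimators and properties

Let $d=d_n$. A sequence of models (1.2) *converges to $\theta$* if (2.1) holds with a common $L$, $(p_n,\lambda_n)\to(p,\lambda)$, and $\eta_n\to\eta$ weakly. Nothing further is assumed about the directions orthogonal to $\mu$.

An estimator $\hat p$ is *consistent at $\theta$* if $\hat p-p_n=o_P(1)$ along every such sequence. It is *root-$n$ consistent at $\theta$* if $\sqrt n(\hat p-p_n)=O_P(1)$ along every such sequence. It *has variance $\sigma^2$ at $\theta$* if $\sqrt n(\hat p-p_n)\to N(0,\sigma^2)$ in distribution along every such sequence.

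### 3.1. A general estimator

The numbers $A_j$ can be estimated even when the vector $m$ cannot. Put

$$\delta_j=n^{-1/2}(1+d/n)^{j/2}.$$

**Step 1.** For each $j<n$, take $j+1$ disjoint blocks of $N=\lfloor n/(j+1)\rfloor$ observations. Let $M_1,\dots,M_j$ be the means of the first $j$ blocks. Let $\hat A_j$ be the average of $\prod_{l=1}^jM_l^TX_i$ over the last block.

**Step 2.** Form $\hat\Psi_j$ by substituting $\hat A_1,\dots,\hat A_j$ in the polynomial (2.3).

**Step 3.** Set $\hat p=1/\hat x$, where $\hat x$ is the smallest minimizer on $[1,n]$ of

$$Q(x)=\sum_{j\text{ odd},\ 3\le j<n}e^{-j^3}\delta_j^{-1}\min\{1,|\hat\Psi_j(x)|\}.$$

The procedure uses no knowledge of $L$, the profile or its index.

**Theorem 1.** *Let $\theta$ have index $k$, and suppose that $n/d^{k/(k+1)}\to\infty$. Then $\hat p$ is consistent at $\theta$. If also $\Psi_l'(1/p)\ne0$ and $\delta_l\to0$, then $\hat p-p_n=O_P(\delta_l)$ along every sequence converging to $\theta$.*

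### 3.2. Lower bounds

The exponent in Theorem 1 cannot be reduced. The exponent $3/4$ is treated in Section 4, and the others here.

**Theorem 2.** *For every odd $k\ge5$ there are two regular profiles of index $k$, with proportions $1/3$ and $2/3$, such that no estimator is consistent at both if $\liminf n/d^{k/(k+1)}=0$.*

**Remark 1.** The two profiles do not depend on $n$ or $d$. If $u$ were known, a bounded number of observations would distinguish them with any prescribed confidence. The exponent has a simple interpretation. The sample mean has correlation of order $(n/d)^{1/2}$ with $u$. Projecting on it shrinks the $k$th Hermite coefficient by $(n/d)^{k/2}$, which must exceed the noise level $n^{-1/2}$. The first identifying moment plays a similar role in weak signal models; see Balanov et al. (2026).

**Theorem 3.**

1. *An estimator that is consistent at every regular profile exists if and only if $\limsup\log d/\log n\le1$.*
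2. *If $d=O(n)$, the estimator of Section 3.1 is root-$n$ consistent at every regular profile. If $d/n$ is unbounded, no estimator is root-$n$ consistent at any regular profile.*

**Remark 2.** The negative statements use much less uniformity than our definitions ask for. They involve only models that are standard normal on the orthogonal complement of $\mu$. Part 1 uses fixed profiles. Part 2 uses perturbations whose size exceeds $n^{-1/2}$ by a factor that diverges arbitrarily slowly.

## 4. Relation to the parametric model

We next measure the cost of not knowing the law of $\xi$. Put $|v|^2=\|v\|^2+(v^T\mu)^2$ and fix $L\ge2$. Let $\mathcal G_3$ be the class of models (1.2) with

$$p\ge1/4,\qquad\lambda\ge\lambda_0,\qquad\nu\le1/4,\qquad\|v^T\xi\|_6\le L|v|\ \text{ for all }v.$$

The condition on $\nu$ makes $1/p$ the larger root of (2.4). No density is required. Let $\mathcal G_2\subset\mathcal G_3$ be the parametric subclass in which $\xi\sim N(0,I_d)$.

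**Theorem 4.** *Let $r=\lambda_0^2/(\lambda_0^2+d/n)^{1/2}$. For $k=2,3$ and all $n\ge4$, $d\ge1$ and $\lambda_0>0$,*

$$\inf_{\hat p}\sup_{\mathcal G_k}E|\hat p-p|\asymp\min\{1,\ n^{-1/2}(1+r^{-k})\},$$

*with constants depending only on $L$.*

For fixed $\lambda_0$, uniform consistency therefore requires $n\gg d^{3/4}$ under symmetry, and $n\gg d^{2/3}$ under normality. Between these sample sizes, the parametric assumption decides whether $p$ can be estimated at all.

**Remark 3.** The quantity $r$ is the signal-to-noise ratio that governs clustering in Ndaoud (2022). For fixed $d$ and bounded $\lambda_0$, the case $k=2$ agrees with Gadat et al. (2020). A second moment along the sample mean also produces a $d^{2/3}$ term in robust mean testing (Canonne et al., 2023).

## 5. Semiparametric efficiency

For a regular profile, let $V$ be the entry for $p$ in the inverse of the efficient information. This is the bound given by Theorem 3 of Ma and Yao (2015) for a sample from (1.1).

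**Theorem 5.** *Let $\theta$ be a regular profile.*

1. *If $d=o(n)$, then for every $\epsilon>0$ some estimator has variance at most $V+\epsilon$ at $\theta$.*
2. *If $\limsup d/n>0$, there is $c>0$ such that no estimator has variance less than $V+c$ at $\theta$.*

The estimator in part 1 solves equations (2.2) along an estimated direction. Like the oracle estimator of Ma and Yao (2015), it is tuned to $\theta$. It does not use $u$ or any other feature of the law of $\xi$. Part 2 covers estimators tuned in this way. Thus, when $d$ is any positive multiple of $n$, the root-$n$ rate survives but the constant is strictly worse.

## 6. Discussion

Estimating equations that avoid the nonparametric component keep their root-$n$ rate up to $d\asymp n$, and no method keeps it further. Beyond that point, odd moments of increasing order become inaccessible, and consistency depends on how many of them are needed.

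We have taken the first component to be standard normal. The lower bounds remain valid when it belongs to a parametric family containing that law, but we have not proved matching upper bounds in that case. Theorem 2 shows that each exponent is needed for some profiles of the given index, not for all of them. It would also be of interest to find the optimal variance when $d/n$ has a positive limit.

## Appendix

The constants $C$ and $c$ may change from line to line.

### A.1. Proof of Proposition 1

Part 1 uses the Fourier argument of Bordes et al. (2006). Let $\tilde p\in(0,1]$ differ from $p$, and suppose that the signed measure

$$H=\mathcal L(u^TX)-(1-\tilde p)N(0,1)$$

is symmetric about some $\tilde\lambda$. Comparing means gives $\tilde p\tilde\lambda=p\lambda$, so $\rho=\tilde\lambda-\lambda\ne0$. Let $\psi$ be the Fourier transform of $p\eta$, and $\tilde\psi$ that of $H$ centered at $\tilde\lambda$. Both are real, and

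$$e^{i\tilde\lambda t}\tilde\psi(t)=e^{i\lambda t}\psi(t)+(\tilde p-p)e^{-t^2/2}.$$

Multiply by $e^{-i\lambda t}$ or $e^{-i\tilde\lambda t}$ and take imaginary parts. This gives

$$\tilde\psi(t)\sin\rho t=(p-\tilde p)e^{-t^2/2}\sin\lambda t,\qquad \psi(t)\sin\rho t=(p-\tilde p)e^{-t^2/2}\sin\tilde\lambda t.$$

Setting $t=\pi/\rho$ shows that $\lambda/\rho$ and $\tilde\lambda/\rho$ are nonzero integers. For such an integer $l$, the function $\sin(l\rho t)/(l\sin\rho t)$ is the characteristic function of a uniform law on $|l|$ points. Since $\psi(0)=p$ and $\tilde\psi(0)=\tilde p$, both $\eta$ and $H/\tilde p$ are finite normal mixtures. In particular, $H\ge0$ and $\eta$ is analytic. A second representation must have $\tilde p\ne p$, so this proves the second claim of part 1.

Suppose that the index is infinite. As $\Psi_3$ is quadratic, all the $\Psi_j$ have a common root $x\ge1$ other than $1/p$. For $\tilde p=1/x$, all odd moments of $H$ about $p\lambda x$ then vanish. Since $|H|$ has an exponential moment, $H$ is symmetric. By the above it is nonnegative, so the profile is not identifiable.

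For part 2, note that $2\lambda\eta_\lambda'(y)=\phi(y+\lambda)-\phi(y-\lambda)$. The odd part of $g(c_1S_p+c_2S_\lambda)$ about $\lambda$ is therefore $-c_1\lambda\eta_\lambda'-c_2p\eta'$. It vanishes for some $(c_1,c_2)\ne0$ exactly when $\eta=\eta_\lambda$. Differentiating (2.3) gives

$$\Psi_l'(1/p)=-l\,p^{l+2}\lambda^{l+1}\int y^{l-1}\{\eta(y)-\eta_\lambda(y)\}\,dy.$$

Both laws are symmetric and determined by their moments, which completes the proof. □

### A.2. Two variance bounds

Let $\Sigma=I_d+\mu\mu^T$, so that $|v|^2=v^T\Sigma v$. We use the blocks of Step 1, for which $N\ge n/(2j+2)$.

**Lemma 1.** *Suppose that $\|v^TX\|_{2j}\le B|v|$ for all $v$. Put $\tau^2=\lambda^2+\lambda^4+2B^2(d+\lambda^4)/N$. Then*

$$E\operatorname{var}(\hat A_j\mid M_1,\dots,M_j)\le B^{2j}\tau^{2j}/N.$$

*If $F$ is a $j$-linear form bounded in absolute value by $\gamma\prod_l|v_l|$, then*

$$E\{F(M_1,\dots,M_j)-F(m,\dots,m)\}^2\le j\gamma^2B^2(1+\lambda^2)^2\tau^{2j-2}/N.$$

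*Proof.* We have $\operatorname{cov}(X)\preceq B^2\Sigma$ and $\operatorname{tr}\Sigma^2\le2(d+\lambda^4)$. Hence $|m|^2\le E|M_l|^2\le\tau^2$. Hölder's inequality bounds the conditional variance by $B^{2j}\prod_l|M_l|^2/N$, and independence gives the first claim.

For the second, replace $m$ by $M_l$ in one argument at a time. The $j$ increments are orthogonal. The $l$th has the form $z^T(M_l-m)$, where $z$ depends on $M_1,\dots,M_{l-1}$ and

$$z^T\Sigma^{-1}z\le\gamma^2|m|^{2(j-l)}\prod_{i<l}|M_i|^2.$$

Its conditional variance is at most $B^2z^T\Sigma z/N\le B^2(1+\lambda^2)^2z^T\Sigma^{-1}z/N$. Take expectations and sum over $l$. □

The conditional mean of $\hat A_j$ is $F_j(M_1,\dots,M_j)$, where $F_j(v_1,\dots,v_j)=E\prod_lv_l^TX$. Since $F_j(m,\dots,m)=A_j$, the two bounds together control $E(\hat A_j-A_j)^2$.

### A.3. Proof of Theorem 1

Fix a sequence converging to $\theta$, and let $\Psi_{j,n}$ be the polynomials of the $n$th model. By (2.1), their coefficients converge to those of $\Psi_j$.

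Lemma 1 applies with $B=Cj$, $\gamma=B^j$ and $\tau^2\le Cj^3(1+d/n)$. Therefore

$$\Delta_j=\sum_{l\le j}|\hat A_l-A_l|\quad\text{satisfies}\quad E\Delta_j\le e^{Cj^2}\delta_j.$$

The monomials of (2.3) have the form $A_lA_1^ix^{i'}$ with $l,i,i'\le j$ and $A_0=1$. The absolute values of their coefficients sum to at most $(Cj)^j$. Also $A_1\le C$ and $|A_l|\le(Cj)^j$. Treating $\Delta_j\le1$ and $\Delta_j>1$ separately, we obtain for each fixed $x_0$

$$\min\Big\{1,\sup_{1\le x\le x_0}|\hat\Psi_j(x)-\Psi_{j,n}(x)|\Big\}\le e^{Cj^2}\Delta_j.\tag{A.1}$$

Since $\Psi_{j,n}(1/p_n)=0$, it follows that $EQ(1/p_n)\le\sum_je^{Cj^2-j^3}<\infty$. Thus $Q(\hat x)=O_P(1)$, and $\hat\Psi_j(\hat x)=O_P(\delta_j)$ for every fixed odd $j\ge3$ with $\delta_j\to0$. By assumption this includes all such $j\le k$.

The polynomial $\hat\Psi_3$ converges in probability to a quadratic with positive leading coefficient, so $\hat x=O_P(1)$. By (A.1),

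$$\Psi_{j,n}(\hat x)=O_P(\delta_j)\quad\text{whenever }\delta_j\to0.$$

The definition of the index now gives $\hat x\to1/p$ in probability. If $\Psi_l'(1/p)\ne0$ and $\delta_l\to0$, the mean value theorem for $\Psi_{l,n}$ gives $\hat x-1/p_n=O_P(\delta_l)$. □

### A.4. Two lemmas for the lower bounds

For a univariate density $g$ and a unit vector $u$, let $P_{g,u}$ be the law under which $u^TX$ has density $g$ and the orthogonal component is independent standard normal. If $g$ has the form (1.1), then $P_{g,u}$ is a model (1.2) with that profile. For a prior $\Pi$ on $u$, put

$$\bar P_g=\int P_{g,u}^{\otimes n}\,d\Pi(u).$$

We use Le Cam's two-point bound in the following form. Suppose that $g$ and $\tilde g$ have proportions $p$ and $\tilde p$, and that $\mathrm{TV}(\bar P_g,\bar P_{\tilde g})\le1/2$. Then, under some $P_{g,u}$ or $P_{\tilde g,u}$, any given estimator errs by at least $|p-\tilde p|/2$ with probability at least $1/4$.

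Write $g=w\phi+(1-w)R$, with $w=1-p$ and $R=\eta(\cdot-\lambda)$. Draw $u\sim\Pi$ and then $Y=(Y_1,\dots,Y_n)\sim P_{R,u}^{\otimes n}$. Let $u'$ be a conditionally independent copy of $u$ given $Y$, and define the *overlap*

$$\omega=|u^Tu'|.$$

Let $H_j$ be the Hermite polynomials, with $EH_j(Z)^2=j!$. We use Mehler's identity: if $Z,Z'$ are jointly standard normal with correlation $t$, then $EH_i(Z)H_j(Z')=j!\,t^j1(i=j)$.

**Lemma 2.**

1. *Let $\tilde g$ be a density with $\int(\tilde g-g)^2/\phi<\infty$. Put $b_j=\int H_j(\tilde g-g)$ and $K(t)=\sum_{j\ge1}b_j^2t^j/j!$. Then*
$$4\,\mathrm{TV}^2(\bar P_g,\bar P_{\tilde g})\le E\{1+K(\omega)/w\}^n-1.$$
2. *Let $h\in L^2(g)$ have mean zero. Let the sample have law $P_{g,u}^{\otimes n}$ given $u\sim\Pi$, and put $T=\sum_ih(u^TX_i)$. Then*
$$E\big[\{E(T\mid X_1,\dots,X_n)\}^2\big]\le n\{E_gh^2-w(1-E\omega)\operatorname{var}_\phi h\}.$$

*Proof.* Independently of $(u,u',Y)$, draw independent $Z_1,\dots,Z_n\sim N(0,I_d)$ and an independent set $\mathcal I$ that contains each index with probability $w$, independently. Put $X_i=Z_i$ for $i\in\mathcal I$ and $X_i=Y_i$ otherwise. Given $u$, this sample has law $P_{g,u}^{\otimes n}$. Let $\mathcal F$ be generated by $Y$, $\mathcal I$ and the $Z_i$. The sample is $\mathcal F$-measurable, and $u,u'$ are independent and identically distributed given $\mathcal F$.

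For part 1, let $q=(\tilde g-g)/(w\phi)$ and $U=\prod_{i\in\mathcal I}\{1+q(u^TZ_i)\}$. Since $\tilde g=w(1+q)\phi+(1-w)R$, every bounded $f$ satisfies

$$\int f\,d\bar P_{\tilde g}=E\{f(X_1,\dots,X_n)U\}.$$

This does not require $1+q\ge0$. Hence $2\,\mathrm{TV}\le E|\bar U-1|$, where $\bar U=E(U\mid\mathcal F)$ has mean one. By Mehler's identity,

$$E\bar U^2=E\prod_{i\in\mathcal I}\{1+q(u^TZ_i)\}\{1+q(u'^TZ_i)\}\le E\{1+K(\omega)/w^2\}^{|\mathcal I|}=E\{1+K(\omega)/w\}^n.$$

The Cauchy–Schwarz inequality gives the claim.

For part 2, define $T'$ as $T$ with $u'$ in place of $u$. The left side is at most

$$ET^2-E\operatorname{var}(T\mid\mathcal F)=nE_gh^2-\tfrac12E(T-T')^2.$$

Given $(u,u',Y,\mathcal I)$, only the terms of $T-T'$ with $i\in\mathcal I$ are random. They are independent, and by Mehler's identity each has variance at least $2(1-\omega)\operatorname{var}_\phi h$. Thus $E(T-T')^2\ge2nw(1-E\omega)\operatorname{var}_\phi h$. □

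**Lemma 3.**

1. *Let $\Pi$ be uniform on the unit sphere, $d\ge2$, and $J=\int R\log(R/\phi)<\infty$. For $0<s<1$,*
$$P(\omega\ge s)\le\frac{2(nJ+\log2)}{(d-1)\log\{1/(1-s^2)\}}.$$
2. *Let $\Pi$ be uniform on $\{\pm d^{-1/2}\}^d$, and $D=\log\int R^2/\phi<\infty$. Then*
$$\omega\le2nD/d+W/\sqrt d,$$
*where $W\ge0$ satisfies $P(W>t)\le2e^{-t^2/16}$ for $t\ge0$.*

*Proof.* In part 1, the mutual information between $u$ and $u'$ is at most that between $u$ and $Y$, which is at most $nJ$. If $u$ and $u'$ were independent, $1-\omega^2$ would have the Beta$\{(d-1)/2,1/2\}$ law. This is stochastically larger than Beta$\{(d-1)/2,1\}$, so the event $\omega\ge s$ would have probability at most $(1-s^2)^{(d-1)/2}$. Now apply Fano's inequality,

$$P(A)\log\{1/P_0(A)\}\le\mathrm{KL}(P,P_0)+\log2.$$

For part 2 we use the hypercontractive inequality of Bonami (1970). For a function $f$ on the discrete cube with Walsh coefficients $\hat f(A)$, and $0\le\rho\le1$, it states that

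$$\sum_A\rho^{|A|}\hat f(A)^2\le\Big(\int|f|^{1+\rho}d\Pi\Big)^{2/(1+\rho)}.$$

Our use of it parallels the small-set expansion theorem; see O'Donnell (2014, Chapter 9).

Let $\ell_v$ be the likelihood ratio of $Y$ under $P_{R,v}^{\otimes n}$ relative to standard normal observations. Let $\bar\ell=\int\ell_v\,d\Pi(v)$, so that $f(v)=\ell_v/\bar\ell$ is the posterior density. For $0\le s\le1/4$, put $\rho=\tanh s$ and $a=2\rho/(1+\rho)\le2s\le1/2$. Then

$$E(e^{\pm sd\,u^Tu'}\mid Y)=(\cosh s)^d\sum_A(\pm\rho)^{|A|}\hat f(A)^2\le e^{ds^2/2}\big[E\{f(u)^\rho\mid Y\}\big]^{2/(1+\rho)}.$$

By Jensen's inequality the last factor is at most $E\{f(u)^a\mid Y\}$. Under the joint law of $(u,Y)$ we have $E\ell_u=e^{nD}$ and $E\bar\ell^{-1}\le1$. Since $2a\le1$,

$$Ef(u)^a\le(E\ell_u^{2a})^{1/2}(E\bar\ell^{-2a})^{1/2}\le e^{anD}.$$

Thus $Ee^{\pm sd\,u^Tu'}\le\exp(4ds^2+2snD)$. This also holds for $s>1/4$, because then $sd\le4ds^2$. Chernoff's bound with $s=t/(8\sqrt d)$ proves the claim for $W=\sqrt d(\omega-2nD/d)_+$. □

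For a smooth profile, $\eta$ is bounded, since finite Fisher information gives $\int|\eta'|<\infty$. Consequently

$$J\le\log\sup\eta+\tfrac12\log(2\pi)+\tfrac12\int y^2R(y)\,dy<\infty.\tag{A.2}$$

### A.5. Proof of Theorem 2

Let $\zeta$ be the $(k-1)$th derivative of an even, compactly supported $C^\infty$ probability density. Then $\zeta$ is even, it annihilates polynomials of degree at most $k-2$, and $\int y^{k-1}\zeta\ne0$. With $g_*$ from Example 1, put

$$g=g_*+\epsilon\zeta(\cdot-2),\qquad\tilde g=g_*+\epsilon\zeta(\cdot-1).$$

For a small fixed $\epsilon>0$, these densities have the smooth profiles

$$\big(\tfrac13,\ 2,\ \phi+3\epsilon\zeta\big),\qquad\big(\tfrac23,\ 1,\ \tfrac12\{\phi(\cdot-1)+\phi(\cdot+1)\}+\tfrac32\epsilon\zeta\big).$$

Neither symmetric density is analytic, so both profiles are regular by Proposition 1.

Since $k\ge5$, both densities share their first three moments with $g_*$. For both, the roots of $\Psi_3$ are therefore $3$ and $3/2$. At the false root, $\Psi_j$ is a nonzero multiple of $\int(y\pm1)^j\zeta(y)\,dy$. This vanishes for odd $j<k$ but not for $j=k$. Hence both indices equal $k$.

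Next,

$$b_j=\epsilon\int\{H_j(y+1)-H_j(y+2)\}\zeta(y)\,dy=0\qquad(j<k),$$

because the polynomial in braces has degree $j-1$. Also $K(1)=\int(\tilde g-g)^2/\phi$ and $D$ are finite. So $K(\omega)\le C\omega^k$.

By Lemma 3(2), either $\omega\le4nD/d$ or $\omega\le2W/\sqrt d$. As $\omega^k\le\omega^2$, Lemma 2(1) gives

$$4\,\mathrm{TV}^2(\bar P_g,\bar P_{\tilde g})\le\exp(Cn^{k+1}/d^k)\,E\exp(CnW^2/d)-1.$$

Along a subsequence, $n^{k+1}/d^k\to0$ and hence $n/d\to0$. The right side then tends to zero, and the two-point bound applies. □

### A.6. Proof of Theorem 3

If $\limsup\log d/\log n\le1$, then $\delta_j\to0$ for every $j$. If $d=O(n)$, then $\delta_j=O(n^{-1/2})$ for every $j$. The positive statements follow from Proposition 1 and Theorem 1.

If $d\ge n^{1+\epsilon}$ along a subsequence, apply Theorem 2 with $k>1/\epsilon$. This completes part 1.

For part 2, pass to a subsequence with $d/n\to\infty$, and let $g$ have a regular profile. By Lemma 3(1) and (A.2), $\omega\to0$ in probability. For $\epsilon=M/\sqrt n$, the density

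$$\tilde g=g+\epsilon\{\phi(\cdot-\lambda)-\phi\}$$

has the form (1.1) with proportion $p+\epsilon$. Here $b_j=\epsilon\lambda^j$, so

$$4\,\mathrm{TV}^2(\bar P_g,\bar P_{\tilde g})\le E\exp\{M^2(e^{\lambda^2\omega}-1)/w\}-1.$$

This tends to zero for each fixed $M$, and hence also when $M=M_n\to\infty$ sufficiently slowly. The corresponding models converge to the given profile. The two-point bound gives an error of at least $M_n/(2\sqrt n)$ with probability at least $1/4$. □

### A.7. Proof of Theorem 4

*Upper bounds.* Since $r$ increases with $\lambda_0$, it suffices to prove the bounds with $r$ evaluated at the true $\lambda$. Put $s=1+r^{-2}\ge1+\lambda^{-2}$. Lemma 1 applies for $j\le3$ with $B=C$ and $\tau^2\le C\lambda^4s$.

Let $T_2=A_2-A_1=p^3\lambda^4(1+\nu)$. Then

$$\Psi_3(x)=2A_1^3x^2-3A_1T_2x+A_3-3A_1^2.\tag{A.3}$$

Estimate $T_2$ by $\hat T_2=\hat A_2-M_1^TM_2$, using the blocks of $\hat A_2$.

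We have $|v^T\mu|\le\min(1,\lambda)|v|$. By symmetry, every nonzero term in the expansion of $F_1$ or $F_3$ contains a factor $v_l^T\mu$. These two forms therefore have $\gamma\le C\min(1,\lambda)$. The form $F_2(v_1,v_2)-v_1^Tv_2$ has $\gamma\le C$. On $\mathcal G_2$ it equals $p(v_1^T\mu)(v_2^T\mu)$, so that $\gamma\le\min(1,\lambda)$. Finally,

$$\min(1,\lambda^2)(1+\lambda^2)^2\le4\lambda^4s,\qquad(1+\lambda^2)^2\le\lambda^4s^2.$$

On $\mathcal G_k$, Lemma 1 thus yields

$$E(\hat A_j-A_j)^2\le C\lambda^{4j}s^j/n\quad(j=1,3),\qquad E(\hat T_2-T_2)^2\le C\lambda^8s^k/n.$$

On $\mathcal G_2$ we have $p=A_1^2/T_2$, with $A_1/\lambda^2=p^2$ and $T_2/\lambda^4=p^3$. The estimator $\hat A_1^2/\hat T_2$, truncated to $[0,1]$, has error at most $C(|\hat A_1-A_1|/\lambda^2+|\hat T_2-T_2|/\lambda^4)$. Its risk is at most $Cs/\sqrt n$.

On $\mathcal G_3$, put

$$\Delta=s|\hat A_1-A_1|/\lambda^2+|\hat T_2-T_2|/\lambda^4+|\hat A_3-A_3|/\lambda^6,$$

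so that $E\Delta\le Cs^{3/2}/\sqrt n$. Let $\tilde\Psi$ be (A.3) with the estimates substituted. Since $|1+\nu|\le2s$, we have $|\tilde\Psi-\Psi_3|\le C\lambda^6\Delta$ on $[0,5]$ whenever $\Delta\le1$. By (2.4) and $\nu\le1/4$,

$$\pm\Psi_3(1/p\pm t)\ge\lambda^6p^5t/8\qquad(0<t\le1/16).$$

If $\Delta\le c$, then $\tilde\Psi$ is a convex quadratic whose larger root lies within $C\Delta$ of $1/p$. Define $\hat p$ as the reciprocal of the larger root, truncated to $[0,1]$, and set $\hat p=1$ if this is undefined. Then $|\hat p-p|\le C\Delta$ always, which proves the upper bound.

*Lower bounds.* Write $\lambda$ for $\lambda_0$, and let $r_0$ be a small absolute constant. If $r>r_0$, compare two normal mixtures with the same $\mu$ and proportions $1/2$ and $1/2+c/\sqrt n$. They are images of Bernoulli samples under the same kernel, which gives the required bound of order $n^{-1/2}$.

Let $r\le r_0$. For $0\le\epsilon\le1/4$, put $a=2/(1+\epsilon)$. Set $\kappa=\epsilon$ if $k=3$ and $\kappa=0$ if $k=2$. Let $\sigma$ be independent of $Z$, equal to each of $\pm1$ with probability $\kappa/2$, and zero otherwise. Let $g_\epsilon$ have the profile

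$$\big((1+\epsilon)/2,\ a\lambda,\ \mathcal L(Z+a\lambda\sigma)\big).$$

Each $P_{g_\epsilon,u}$ belongs to $\mathcal G_k$, since $\nu=\kappa$ and $\|v^T\xi\|_6\le15^{1/6}|v|$. From $EH_j(Z+y)=y^j$ we get

$$\int H_jg_\epsilon=\lambda^ja^{j-1}\{1+\kappa(2^{j-1}-1)\}\qquad(j\ge1).$$

For $g=g_0$ and $\tilde g=g_\epsilon$, it follows that $b_j=0$ for $j<k$, and that $|b_j|\le\epsilon(4\lambda)^j$ for all $j$. Hence

$$K(\omega)\le\epsilon^2z^ke^z,\qquad z=16\lambda^2\omega.$$

Here $w=1/2$ and $D=4\lambda^2$. If $n\lambda^2\ge d$, then $z\le16\lambda^2\le32r^2$. Otherwise $n\lambda^4/d\le2r^2$, and we apply Lemma 3(2). In both cases

$$z\le\max(512r^2,\ 46rW/\sqrt n).$$

The function $\log(1+2\epsilon^2z^ke^z)$ is increasing in $z$. It is at most $2e\epsilon^2z^k$ for $z\le1$, and at most $Cz^2$ for all $z\ge0$. Take $512r_0^2\le1$ and $\epsilon=c_0\min(1,n^{-1/2}r^{-k})$. Then

$$n\log\{1+2K(\omega)\}\le Cc_0^2+Cr_0^2W^2.$$

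For small absolute constants $c_0$ and $r_0$, Lemma 2(1) gives $\mathrm{TV}\le1/2$. The minimax risk is then at least $\epsilon/16$. □

### A.8. Proof of Theorem 5

Let $\mathcal Z$ be the set of even, compactly supported $C^\infty$ functions with integral zero. Suppose that a mean zero $s\in L^2(g)$ is orthogonal to $\zeta(\cdot-\lambda)/g$ for every $\zeta\in\mathcal Z$. Then the even part of $s(\lambda+\cdot)$ is constant, and so $s\perp\Lambda$. Thus the functions $\zeta(\cdot-\lambda)/g$ are dense in $\Lambda$, and the efficient score is an odd function about $\lambda$ plus a constant.

*Part 1.* Let $\mathbf a$ be an odd, compactly supported $C^\infty$ function with values in $\mathbb R^2$, and let $\mathbf h$ be the estimating function (2.2). At $(p,\lambda)$, integration by parts shows that its expected Jacobian under $g$ is $\mathbf A=-E_g\{\mathbf h\,(S_p,S_\lambda)\}$. Put $\mathbf B=E_g\mathbf h\mathbf h^T$.

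We can choose $\mathbf a$ so that $\mathbf h$ is arbitrarily close in $L^2(g)$ to the efficient score. Then $-\mathbf A$ and $\mathbf B$ are arbitrarily close to the efficient information. Fix $\mathbf a$ so that $\mathbf A$ is invertible and the first diagonal entry $\sigma^2$ of $\mathbf A^{-1}\mathbf B\mathbf A^{-T}$ is at most $V+\epsilon$.

Let $\hat u$ be the normalized mean of the first $n_1=\lceil\sqrt{nd}\rceil$ observations. We have $n_1=o(n)$ and $d=o(n_1)$, so $\|\hat u-u\|\to0$ in probability. Solve

$$\sum_{i>n_1}\mathbf h(\hat u^TX_i;\tilde p,\tilde\lambda)=0$$

in a small fixed ball about $(p,\lambda)$.

By conditioning on $\hat u$, it suffices to treat deterministic unit vectors $v_n$ with $\|v_n-u_n\|\to0$. The variable $v_n^TX$ follows the univariate model exactly, with parameters $\beta_n=(p_n,v_n^T\mu_n)\to(p,\lambda)$. Its law converges weakly to $g$. So $\mathbf h$ has mean zero at $\beta_n$, and its expected Jacobian and covariance there tend to $\mathbf A$ and $\mathbf B$.

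The function $\mathbf h$ and its first two derivatives are bounded. With probability tending to one, the empirical Jacobian is therefore uniformly close to $\mathbf A$ on the ball, and the equation has a unique root there. Taylor expansion and the Lindeberg theorem give $\sqrt n(\hat p-p_n)\to N(0,\sigma^2)$.

*Part 2.* Pass to a subsequence with $d\ge\kappa n$ for some $\kappa>0$, and let $\Pi$ be uniform on the sphere. For $b\in\mathbb R$, $\zeta\in\mathcal Z$ and small $|t|$, the density

$$g_t=(1-p-t)\phi+(p+t)\eta(\cdot-\lambda-bt)+t\zeta(\cdot-\lambda-bt)$$

has a smooth profile with proportion $p+t$. Its score $h_t=\partial_t\log g_t$ converges pointwise, as $t\to0$, to

$$h=S_p+bS_\lambda+\zeta(\cdot-\lambda)/g.$$

After translation by $\lambda+bt$, the function $h_t^2g_t$ is bounded by $C\{\phi(\cdot+\lambda+bt)+\eta+\eta'^2/\eta\}$. Dominated convergence gives $E_{g_t}h_t^2\to E_gh^2$. Fatou's lemma, applied to $\frac12\iint\{h_t(y)-h_t(z)\}^2\phi(y)\phi(z)\,dy\,dz$, gives $\liminf\operatorname{var}_\phi h_t\ge\operatorname{var}_\phi h$.

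For small $|t|$, (A.2) bounds the value of $J$ for $g_t$ by a constant depending only on $\theta$. By Lemma 3(1), there is $s<1$, depending only on $\theta$ and $\kappa$, such that $P(\omega\ge s)\le1/2$ for large $n$. Hence $1-E\omega\ge c_1=(1-s)/2$.

The density of $\bar P_{g_t}$ is positive and continuously differentiable in $t$. Its score is $E\{\sum_ih_t(u^TX_i)\mid X_1,\dots,X_n\}$. By Lemma 2(2), its Fisher information $I_n(t)$ satisfies, for every $M$,

$$\limsup_n\sup_{|t|\le M/\sqrt n}I_n(t)/n\le I(h):=E_gh^2-c_1(1-p)\operatorname{var}_\phi h.$$

Give $t$ the squared cosine prior on $[-M/\sqrt n,M/\sqrt n]$. The van Trees inequality (Gill and Levit, 1995) states that every estimator $\hat t$ has Bayes risk

$$E(\hat t-t)^2\ge\{EI_n(t)+\pi^2n/M^2\}^{-1}.$$

Suppose that $\hat p$ has variance $\sigma^2$ at $\theta$, and let $\hat t$ be $\hat p-p$ truncated to this interval. Then

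$$n(\hat t-t)^2\le\min\{n(\hat p-p-t)^2,\ 4M^2\}.$$

Every choice of $t_n$ in the interval and of directions $u_n$ gives a sequence of models converging to $\theta$. Hence $\limsup nE(\hat t-t)^2\le\sigma^2$. Letting $M\to\infty$ yields $1/\sigma^2\le I(h)$.

Finally, choose $b$ and $\zeta$ so that $h$ tends in $L^2(g)$ to $h^*$, the residual of $S_p$ after projection on the span of $S_\lambda$ and $\Lambda$. Then $E_gh^{*2}=1/V$. The convergence also holds in $L^2(\phi)$, since $g\ge(1-p)\phi$. The constant $c_1$ does not depend on $b$ or $\zeta$, so

$$1/\sigma^2\le1/V-c_1(1-p)\operatorname{var}_\phi h^*.$$

The function $h^*$ is nonzero and has mean zero under $g$, so it is not constant. Thus $\operatorname{var}_\phi h^*>0$, and the result follows. □
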